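# A short proof of strong convergence for two inertial projection algorithms for bilevel pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tan, Qin and Yao proved the strong convergence of two inertial projection algorithms for bilevel variational inequalities in real Hilbert spaces. In their setting the lower-level problem is solvable, with a Lipschitz continuous, pseudomonotone and sequentially weakly continuous operator, and the upper-level operator is Lipschitz continuous and strongly monotone. The upper-level steps tend to zero and are not summable, and the inertial terms are of smaller order than these steps. We give one short, self-contained proof for both algorithms. It rests on a positive definite quadratic form in two variables, one test point on a line segment, and a scalar recursion that can be iterated directly. The proof needs pseudomonotonicity only on the feasible set, and it needs no upper bound on the steepest descent parameter.

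**Keywords** Bilevel variational inequality problem · Subgradient extragradient method · Projection and contraction method · Hybrid steepest descent method · Pseudomonotone mapping

**Mathematics Subject Classification (2010)** 47H05 · 47J20 · 47J25 · 65K15

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. Four properties of a mapping $M:\mathcal H\to\mathcal H$ will matter. We call $M$

- (i) *$L$-Lipschitz continuous*, where $L>0$, if $\|Mx-My\|\le L\|x-y\|$ for all $x,y\in\mathcal H$;
- (ii) *$\alpha$-strongly monotone*, where $\alpha>0$, if $\langle Mx-My,x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y\in\mathcal H$;
- (iii) *pseudomonotone on $C$* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$ for all $x,y\in C$;
- (iv) *sequentially weakly continuous on $C$* if $Mx_k$ tends weakly to $Mx$ whenever $x_k\in C$ tends weakly to $x$.

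Given $M,S:\mathcal H\to\mathcal H$, write $\Omega$ for the solution set of the problem

$$\text{find } w\in C \text{ such that } \langle Mw,x-w\rangle\ge0,\quad\forall x\in C. \tag{VIP}$$

The bilevel problem uses $S$ to select one of these solutions:

$$\text{find } p\in\Omega \text{ such that } \langle Sp,w-p\rangle\ge0,\quad\forall w\in\Omega. \tag{BVIP}$$

Korpelevich's extragradient method [1] approaches (VIP) with two projections onto $C$ per iteration. Censor, Gibali and Reich [2] showed that a half-space can take the place of $C$ in the second projection. The projection and contraction methods of He [3] and Sun [4] use a correction step with a computed length, and Dong, Jiang and Gibali [5] combined the two ideas. For the upper level, Yamada [6] proposed the hybrid steepest descent iteration

$$x_{n+1}=Tx_n-t_nS(Tx_n), \tag{1.1}$$

which selects a fixed point of a nonexpansive mapping $T$. Thong and Hieu [7] solved (BVIP) by putting the step of [5] in the place of $T$. Tan, Qin and Yao [8] then added inertia and a line search, and proved that two algorithms of this kind converge in norm [8, Theorems 3.1 and 3.2]. These two theorems are our subject.

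The proof in [8] has three parts. First, a descent estimate is derived separately for each algorithm. Second, a lemma quoted from [9] places certain weak cluster points in $\Omega$. The usual proof of such a lemma constructs a sequence of perturbed test points

$$x+\epsilon_k\frac{My_{n_k}}{\|My_{n_k}\|^2}, \tag{1.2}$$

controls the denominators, passes to the limit and applies Minty's lemma; see Vuong [10] and, for a detailed account, Boţ, Csetnek and Vuong [11, Theorem 2.1]. Third, convergence is deduced from a lemma of Saejung and Yotkaew [12], which packages Maingé's analysis [13] of sequences that need not be eventually monotone.

Another route passes through the general theory of (1.1) for quasi-nonexpansive mappings; see [14–17]. To use that theory one must still establish the first two parts, and one must also account for the inertial term. The recent diagonal methods in [18] concern monotone operators and do not cover the present setting.

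In this paper, each of the three parts is replaced by a short direct argument.

1. Both algorithms satisfy the same inner product inequality. It reduces the descent estimate to the positive definiteness of $a^2-2\theta ab+2\theta b^2$ for $0<\theta<2$.
2. One fixed point on a segment in $C$ does the work of the sequence (1.2).
3. Keeping the descent term in the recursion for the squared error gives an inequality valid for every large $n$. No analysis of the monotonicity of the error is then required.

These arguments have antecedents. Treating the two correction steps together is familiar from the theory of projection and contraction methods; see Cai, Gu and He [19]. Testing at a point of a segment is Minty's device [20], which also appears in the classical proof that continuous monotone mappings are pseudomonotone in the sense of Brezis [21]. We recall the idea of dividing the descent term by the vanishing step from work on Halpern-type methods, such as [22, 23], and have not traced its first use. Our closing recursion is an elementary case of a lemma of Xu [24]. What we contribute is the adaptation of these ideas into a complete proof that quotes only textbook facts about Hilbert spaces.

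Section 2 proves two facts about the problems (VIP) and (BVIP). Section 3 states the algorithms, proves their convergence and compares the proof with the earlier ones. Section 4 concludes.

## 2 Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $z\in K$,

$$z=P_K(u)\iff\langle u-z,x-z\rangle\le0,\quad\forall x\in K. \tag{2.1}$$

We also use Banach's contraction principle, the weak closedness of closed convex sets, and the fact that bounded sequences have weakly convergent subsequences. Everything else is proved below.

Part (i) of the first lemma is classical; see [25]. We include it because it comes from the same test point as part (ii).

**Lemma 2.1** *Let $M$ be continuous, pseudomonotone and sequentially weakly continuous on $C$.*

- (i) *The set $\Omega$ is closed and convex.*
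- (ii) *If $y_k\in C$, $y_k\rightharpoonup w$ and $\limsup_{k\to\infty}\langle My_k,y_k-x\rangle\le0$ for every $x\in C$, then $w\in\Omega$.*

*Proof* Consider any $w\in C\setminus\Omega$, and choose $x\in C$ with $\langle Mw,w-x\rangle>0$. By continuity, there is a point $v$ on the open segment between $w$ and $x$ with $\langle Mv,w-x\rangle>0$. Both $w-v$ and $v-x$ are positive multiples of $w-x$, so

$$\langle Mv,w-v\rangle>0\quad\text{and}\quad\langle Mw,v-x\rangle>0. \tag{2.2}$$

(i) The set $\{w\in C:\langle Mv,w-v\rangle\le0\ \text{for all }v\in C\}$ is closed and convex. It contains $\Omega$ by pseudomonotonicity, and it contains no other point by (2.2).

(ii) The weak limit $w$ lies in $C$. Suppose that $w\notin\Omega$, and take $x$ and $v$ as above. By (2.2), $\langle Mv,y_k-v\rangle>0$ for large $k$. For these $k$, pseudomonotonicity gives $\langle My_k,y_k-v\rangle\ge0$, and hence

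$$\langle My_k,y_k-x\rangle\ge\langle My_k,v-x\rangle\to\langle Mw,v-x\rangle>0.$$

This contradicts the hypothesis. $\square$

The second lemma is standard; compare [6].

**Lemma 2.2** *Let $S$ be $L_S$-Lipschitz continuous and $\alpha$-strongly monotone with $\alpha\le L_S$. For $0<t\le\alpha/L_S^2$, the mapping $I-tS$ is $(1-\alpha t/2)$-Lipschitz continuous. If $\Omega$ is nonempty, closed and convex, then (BVIP) has exactly one solution.*

*Proof* Expanding the square gives

$$\|(I-tS)x-(I-tS)y\|^2\le(1-2\alpha t+L_S^2t^2)\|x-y\|^2,$$

and $1-2\alpha t+L_S^2t^2\le1-\alpha t\le(1-\alpha t/2)^2$, where $\alpha t\le 1$. Thus $P_\Omega(I-tS)$ is a strict contraction. By (2.1), its fixed points are precisely the solutions of (BVIP). $\square$

## 3 Main results

We work under the following conditions. They are those of [8], except that [8] requires pseudomonotonicity on all of $\mathcal H$.

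- (C1) $C\subset\mathcal H$ is nonempty, closed and convex.
- (C2) $\Omega\ne\emptyset$.
- (C3) $M$ is $L_M$-Lipschitz continuous on $\mathcal H$, and it is pseudomonotone and sequentially weakly continuous on $C$.
- (C4) $S$ is $L_S$-Lipschitz continuous and $\alpha$-strongly monotone on $\mathcal H$, with $\alpha\le L_S$.
- (C5) $\varphi_n\in(0,1)$ and $\varepsilon_n>0$ satisfy $\varphi_n\to0$, $\sum_n\varphi_n=\infty$ and $\varepsilon_n/\varphi_n\to0$.

By Lemmas 2.1 and 2.2, (BVIP) then has a unique solution.

### 3.1 The two algorithms

The two methods differ in one line, so we state them together. Option (A) is Algorithm 3.1 of [8], and option (B) is Algorithm 3.2 of [8].

---

**Algorithm 3.1** The inertial projection methods of Tan, Qin and Yao.

**Initialization:** Fix $\tau,\delta,\gamma>0$, $\zeta,\phi\in(0,1)$, $\theta\in(0,2)$ and $x_0,x_1\in\mathcal H$. For $n=1,2,\dots$, perform the following steps.

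**Step 1.** Put $u_n=x_n+\tau_n(x_n-x_{n-1})$, where $\tau_n=\min\{\tau,\varepsilon_n/\|x_n-x_{n-1}\|\}$ if $x_n\ne x_{n-1}$, and $\tau_n=\tau$ otherwise.

**Step 2.** Let $\vartheta_n$ be the largest number in $\{\delta,\delta\zeta,\delta\zeta^2,\dots\}$ for which $y_n=P_C(u_n-\vartheta_nMu_n)$ satisfies

$$\vartheta_n\|Mu_n-My_n\|\le\phi\|u_n-y_n\|. \tag{3.1}$$

**Step 3.** Put $T_n=\{x\in\mathcal H:\langle u_n-\vartheta_nMu_n-y_n,x-y_n\rangle\le0\}$ and

$$c_n=u_n-y_n-\vartheta_n(Mu_n-My_n),\qquad \chi_n=(1-\phi)\frac{\|u_n-y_n\|^2}{\|c_n\|^2},$$

with $\chi_n=0$ if $u_n=y_n$. Define $z_n$ by one of the rules

$$\text{(A)}\quad z_n=P_{T_n}(u_n-\theta\vartheta_n\chi_nMy_n),\qquad\qquad\text{(B)}\quad z_n=u_n-\theta\chi_nc_n.$$

**Step 4.** Put $x_{n+1}=z_n-\gamma\varphi_nSz_n$.

---

**Remark 3.1** We record what follows at once from the definitions.

(i) Every trial step not exceeding $\phi/L_M$ passes the test (3.1), so the line search terminates. Steps 1 and 2 give

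$$\|u_n-x_n\|\le\varepsilon_n,\qquad\vartheta_n\ge\min\{\delta,\zeta\phi/L_M\}>0. \tag{3.2}$$

(ii) By (3.1), $\|c_n-(u_n-y_n)\|\le\phi\|u_n-y_n\|$. Hence $c_n\ne0$ when $u_n\ne y_n$, so $\chi_n$ is well defined, and

$$\langle c_n,u_n-y_n\rangle\ge(1-\phi)\|u_n-y_n\|^2=\chi_n\|c_n\|^2,\qquad\|c_n\|\le2\|u_n-y_n\|. \tag{3.3}$$

(iii) By (2.1) and the identity $u_n-\vartheta_nMu_n-y_n=c_n-\vartheta_nMy_n$,

$$C\subset T_n=\{x\in\mathcal H:\langle c_n,x-y_n\rangle\le\vartheta_n\langle My_n,x-y_n\rangle\}. \tag{3.4}$$

(iv) In [8], option (A) halts if $u_n=y_n$. Such a point solves (VIP) but need not solve (BVIP), so the convergence theorem there concerns runs that do not halt. Our convention $\chi_n=0$ leaves those runs unchanged and continues the others with $z_n=u_n$.

### 3.2 Convergence analysis

One estimate serves both options, and it controls both of the residuals that we need.

**Lemma 3.1** *Under (C1)–(C3), there is a constant $\kappa>0$, depending only on $\theta$ and $\phi$, such that with either option*

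$$\|u_n-p\|^2-\|z_n-p\|^2\ge\kappa\left(\|u_n-z_n\|^2+\|u_n-y_n\|^2\right),\quad\forall p\in\Omega,\ n\ge1.$$

*Proof* We omit the index $n$. Since $p\in\Omega$ and $y\in C$, pseudomonotonicity gives $\langle My,y-p\rangle\ge0$. We first show that

$$\langle u-z,z-p\rangle\ge\theta\chi\langle c,z-y\rangle. \tag{3.5}$$

For option (A), use in turn (2.1) at the point $p\in T$, the inequality $\langle My,y-p\rangle\ge0$, and (3.4) at the point $z\in T$:

$$\langle u-z,z-p\rangle\ge\theta\chi\vartheta\langle My,z-p\rangle\ge\theta\chi\vartheta\langle My,z-y\rangle\ge\theta\chi\langle c,z-y\rangle.$$

For option (B), (3.4) at the point $p$ gives $\langle c,y-p\rangle\ge\vartheta\langle My,y-p\rangle\ge0$. Since $u-z=\theta\chi c$, (3.5) follows again.

Now put $a=\|u-z\|$ and $b=\chi\|c\|$. Writing $z-y=(u-y)-(u-z)$ and using (3.3), we get $\chi\langle c,z-y\rangle\ge b^2-ab$. Therefore

$$\|u-p\|^2-\|z-p\|^2=a^2+2\langle u-z,z-p\rangle\ge a^2-2\theta ab+2\theta b^2.$$

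This quadratic form has leading coefficient $1$ and determinant $\theta(2-\theta)>0$, so it is at least a positive multiple of $a^2+b^2$. Finally, (3.3) gives $b\ge\frac{1-\phi}{2}\|u-y\|$. $\square$

**Theorem 3.1** *Under (C1)–(C5), for every $\gamma>0$ and with either option, the sequence $\{x_n\}$ of Algorithm 3.1 converges in norm to the unique solution $p$ of (BVIP).*

*Proof* Put $t_n=\gamma\varphi_n$. Then $t_n\to0$, $\sum_nt_n=\infty$ and $\varepsilon_n=o(t_n)$. We consider only indices so large that $\varepsilon_n\le t_n\le\alpha/L_S^2$.

**Claim 1** *The sequences $\{x_n\}$, $\{z_n\}$ and $\{Sz_n\}$ are bounded.*

Lemma 3.1 and (3.2) give $\|z_n-p\|\le\|u_n-p\|\le\|x_n-p\|+t_n$. By Lemma 2.2,

$$\begin{aligned}\|x_{n+1}-p\|&\le\left(1-\tfrac{\alpha t_n}{2}\right)\|z_n-p\|+t_n\|Sp\|\\&\le\left(1-\tfrac{\alpha t_n}{2}\right)\|x_n-p\|+t_n(1+\|Sp\|)\le\max\left\{\|x_n-p\|,\tfrac2\alpha(1+\|Sp\|)\right\}.\end{aligned}$$

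By induction $\{x_n\}$ is bounded, and hence so are $\{z_n\}$ and $\{Sz_n\}$.

**Claim 2** *Put $D_n=\|u_n-p\|^2-\|z_n-p\|^2\ge0$ and*

$$q_n=2\langle Sp,p-z_n\rangle-\frac{D_n}{t_n}.$$

*Then $\limsup_{n\to\infty}q_n\le0$.*

Otherwise there are $\eta>0$ and a subsequence along which $q_n\ge\eta$ and $z_n\rightharpoonup w$ for some $w$. All limits in this claim are taken along that subsequence. Since $q_n>0$, we have

$$D_n\le2t_n\langle Sp,p-z_n\rangle\to0.$$

Lemma 3.1 yields $u_n-z_n\to0$ and $u_n-y_n\to0$. Thus the points $y_n$ stay bounded, $y_n\rightharpoonup w$, and $c_n\to0$ by (3.3). For every $x\in C$, (3.4) and (3.2) now give

$$\langle My_n,y_n-x\rangle\le\vartheta_n^{-1}\langle c_n,y_n-x\rangle\to0.$$

By Lemma 2.1 (ii), $w\in\Omega$. Since $p$ solves (BVIP), we reach the contradiction

$$\eta\le q_n\le2\langle Sp,p-z_n\rangle\to2\langle Sp,p-w\rangle\le0.$$

**Claim 3** *The numbers $a_n=\|x_n-p\|^2$ tend to zero.*

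We have $\|u_n-x_n\|=o(t_n)$ and $\|x_{n+1}-z_n\|=t_n\|Sz_n\|\to0$. By Claim 1, it follows that

$$\|u_n-p\|^2=a_n+o(t_n),\qquad\|z_n-p\|^2=a_{n+1}+o(1).$$

Expanding Step 4 and using the strong monotonicity of $S$, we obtain

$$\begin{aligned}a_{n+1}&=\|u_n-p\|^2-D_n-2t_n\langle Sz_n,z_n-p\rangle+t_n^2\|Sz_n\|^2\\&\le a_n-D_n-2\alpha t_n\|z_n-p\|^2+2t_n\langle Sp,p-z_n\rangle+o(t_n)\\&=a_n-2\alpha t_na_{n+1}+t_n\big(q_n+o(1)\big).\end{aligned}$$

Fix $\eta>0$. By Claim 2, the last term is at most $2\alpha\eta t_n$ from some index $N$ on. This means that

$$(1+2\alpha t_n)(a_{n+1}-\eta)\le a_n-\eta,\quad\forall n\ge N.$$

Iterating, and using $\sum_kt_k=\infty$, we find

$$a_{n+1}-\eta\le\frac{a_N-\eta}{\prod_{k=N}^n(1+2\alpha t_k)}\to0.$$

Hence $\limsup_na_n\le\eta$ for every $\eta>0$, that is, $x_n\to p$. $\square$

The viscosity versions of the two methods are a special case.

**Corollary 3.1** *Assume (C1)–(C3) and (C5), and let $f:\mathcal H\to\mathcal H$ be a contraction with constant $\rho\in[0,1)$. Replace Step 4 of Algorithm 3.1 by*

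$$x_{n+1}=(1-\varphi_n)z_n+\varphi_nf(z_n).$$

*Then, with either option, $\{x_n\}$ converges in norm to the unique point $p$ satisfying $p=P_\Omega(f(p))$.*

*Proof* The mapping $S=I-f$ satisfies (C4) with $\alpha=1-\rho$ and $L_S=1+\rho$. Apply Theorem 3.1 with $\gamma=1$, and use (2.1) to rewrite (BVIP) as $p=P_\Omega(f(p))$. $\square$

**Remark 3.2** Theorem 3.1 contains Theorems 3.1 and 3.2 of [8], and two of their restrictions have disappeared.

(i) Pseudomonotonicity is used only on $C$. The points (1.2) may leave $C$, whereas the point $v$ in Lemma 2.1 cannot. For example, $Mx=\sin x$ with $C=[-1,1]\subset\mathbb R$ satisfies (C3) but is not pseudomonotone on $\mathbb R$.

(ii) No upper bound on $\gamma$ is needed, because $\gamma\varphi_n\to0$. This is a known feature of (1.1); see, for example, [17, Theorem 2.17]. As a result, Corollary 3.1 allows every $\rho<1$, while Corollaries 3.1 and 3.2 of [8] assume $\rho<\sqrt5-2$.

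**Remark 3.3** The table shows where the proof saves work.

| Task | Proof in [8] | Present proof |
|---|---|---|
| Descent and residual estimates | Lemmas 3.6 and 3.8 there, with a further argument in each case for the second residual | Inequality (3.5) and one quadratic form |
| Weak limits lie in $\Omega$ | Quoted from [9]; the usual proof uses (1.2), a separate case for $Mw=0$, and Minty's lemma | One test point and one use of pseudomonotonicity |
| Passage to norm convergence | Two recursive inequalities, an estimate of $x_{n_k+1}-x_{n_k}$, and the lemma quoted from [12] | One recursive inequality, iterated explicitly |

A proof through the general theorems of [15, 16] would need counterparts of Lemmas 2.1 and 3.1 to verify their hypotheses. It would then rely on the proof of the general theorem and on an additional treatment of inertia. Claims 1–3 do both of these jobs directly.

## 4 Conclusions

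Under (C1)–(C5), both algorithms of Tan, Qin and Yao converge in norm by a single elementary argument. The correction step enters only through (3.5), the line search only through (3.1) and a positive lower bound on the step size, and the inertia only through $\|u_n-x_n\|=o(\varphi_n)$. The proof therefore applies unchanged to any other choices with these properties, including a constant step size in $(0,\phi/L_M]$.
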